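\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{problem}{\bf Problem}
\newcommand{\nn}{\bm{n}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Heteroclinic Swing-Up Extremals: Nonexistence for a Single Pendulum and Construction by Internal Resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the Hamiltonian system of minimum-energy swing-up has an orbit from the hanging to the upright equilibrium, a problem posed by Sakamoto. We consider smooth conservative systems with controllable linearization at a nondegenerate hanging state. With one degree of freedom, which includes the cart pendulum, no nonconstant orbit tends to the hanging equilibrium in backward time, so there is no connection. With rationally independent frequencies, none does so at a power rate. A nondegenerate 1:2 resonance, if it is the only resonance of order at most three, removes the obstruction. It yields an orbit whose state and costate decay like $|t|^{-1}$ and $t^{-2}$, attaining a universal lower bound. Finally, for single-input systems on the flat two-torus, every smooth potential with a unique global minimum and maximum is a $C^1$ limit of trigonometric polynomials that have heteroclinic swing-up orbits of arbitrarily small cost. In particular, an arbitrarily weak conservative coupling force creates such an orbit for two pendulums driven by a common torque.
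\end{abstract}

\section{Introduction}
Optimal swing-up controls for a pendulum can be computed from the stable manifold of the upright equilibrium of a Hamiltonian system \cite{HS}. An optimal control exists under stabilizability, detectability and growth conditions \cite{S23}. When only the input is penalized, detectability fails, and the hanging state becomes a second equilibrium of the Hamiltonian system, with double imaginary eigenvalues.

Sakamoto \cite{S24} studies this equilibrium for the cart pendulum. He finds that it is weakly unstable, and that it bounds a cylinder of periodic orbits whose computed monodromy is a single Jordan block. His Problem~2 asks for an analysis of the heteroclinic orbits from the hanging to the upright equilibrium, and he also asks which dynamical properties allow them. Slow motion along the cylinder is proposed there as the mechanism.

Related work does not decide this problem. Families of free oscillations are used for swing-up with weak inputs in \cite{Sachtler}, but the resulting motions are not required to be extremals. Solutions that decay like $1/t$ are known at double imaginary eigenvalues when a certain quartic normal form coefficient is nonzero (see \cite{GG}). The minimum-energy Hamiltonian is more degenerate, since it vanishes on the invariant manifold of zero costate.

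In this paper, we show that the connection does not exist for the pendulum, and that an internal resonance makes it possible. Assume a nondegenerate hanging state with controllable linearization. With one degree of freedom, no orbit emanates from the hanging equilibrium (Proposition~\ref{prop:one}). With rationally independent frequencies, none emanates at a power rate (Proposition~\ref{prop:nonres}). At a nondegenerate 1:2 resonance with no other resonance of order at most three, one emanates at the fastest possible rate (Proposition~\ref{prop:res}). We then continue this orbit to the upright equilibrium for single-input systems on the flat two-torus, after a $C^1$-small change of the potential (Theorem~\ref{thm:main}). The change need not be $C^2$-small, and we do not claim that the orbits minimize the cost.

Several tools are borrowed. The obstructions use the Chetaev function $x\cdot p$, which also appears in \cite{S24}. Asymptotic orbits are obtained from self-similar solutions as in Kozlov and Furta \cite{KF}. The use of derivatives of a potential along an orbit as controls follows Rifford and Ruggiero \cite{RR}, and Rifford \cite{Rifford} closes geodesics by related $C^1$-small perturbations. The new ingredients are the obstructions, an explicit self-similar extremal of the resonant normal form, and the simultaneous steering of state and costate across energy levels.

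\section{Problem setting}
Consider a smooth control system and its cost,
\[
\dot x=f(x)+g(x)u,\qquad J=\int|u|^2\,dt,
\]
where $f$ is the Hamiltonian vector field of an energy $E$ with $n$ degrees of freedom. An \emph{extremal} is an orbit $z=(x,p)$ of
\begin{equation}
H(x,p)=p\cdot f(x)+\tfrac12|g(x)^\top p|^2, \label{eq:H}
\end{equation}
and its input is $u=g^\top p$. The costate in \cite{S24} equals $-2p$. With $A=Df(0)$, we assume throughout:

\smallskip\noindent
{\bf (A)} The hanging state $x=0$ is a nondegenerate minimum of $E$, and $(A,g(0))$ is controllable.
\smallskip

The eigenvalues of $A$ are $\pm i\omega_j$ with $\omega_j>0$. A nonzero $k\in\mathbb Z^n$ with $k\cdot\omega=0$ is a \emph{resonance of order} $\sum|k_j|$. We call an extremal \emph{departing} if it is nonconstant and $z(t)\to0$ as $t\to-\infty$. Such an extremal has $H=0$. Its costate never vanishes, because $\{p=0\}$ is invariant and $E$ is conserved there.

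\smallskip\noindent{\em Problem statement:}
\begin{problem}\label{pb:local}
Decide whether departing extremals exist, and how fast they can decay.
\end{problem}
\begin{problem}\label{pb:global}
Find systems in which a departing extremal tends to the upright equilibrium as $t\to+\infty$.
\end{problem}

\section{Analysis near the hanging equilibrium}
This section treats Problem~\ref{pb:local}. The letters $c,C$ denote positive constants, and estimates along a departing extremal are meant for sufficiently negative $t$.

\subsection{The linear part and a universal bound}
Choose coordinates $x\in\mathbb C^n$, with the real inner product, in which $Ax=(i\omega_jx_j)_j$. Let $G=g(0)g(0)^\top$, and let $\bar G$ be the time average of $e^{-tA}Ge^{tA}$. For $p\ne0$, the almost periodic function $|g(0)^\top e^{tA}p|^2$ is not identically zero, by controllability. Hence $\bar G$ is positive definite.

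The operator $S\mapsto SA-AS$ is skew-adjoint on symmetric matrices, and $\bar G$ is the orthogonal projection of $G$ onto its kernel. So there is a symmetric $S$ with
\begin{equation}
SA-AS=\bar G-G. \label{eq:S}
\end{equation}
The symplectic substitution $X=x+Sp$ replaces $G$ by $\bar G$ in the linearized system. If the frequencies are distinct, then $\bar Gp=(\gamma_jp_j)_j$ with $\gamma_j>0$.

Since $A$ is skew-symmetric, $m=(|x|^4+|p|^2)^{1/4}$ satisfies
\[
\Big|\frac{d}{dt}m^4\Big|\le C|x|^3(|x|^2+|p|)+C|p|^2(|x|+|p|)
\]
near the origin. The right side is $O(m^5)$, so $1/m$ has bounded derivative. Every departing extremal therefore obeys
\begin{equation}
|x(t)|+|p(t)|^{1/2}\ge c/|t|. \label{eq:lower}
\end{equation}

\subsection{One degree of freedom}
Let $n=1$. By the Morse lemma, we may take $E=E(0)+|x|^2/2$. Then $f=\Omega(x)\,ix$ with a smooth real function $\Omega$ and $\Omega(0)\ne0$. On $H=0$, the quantity $\Theta=p\cdot ix$ is $O(|p|^2)$, and so
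\[
\dot p=\Omega\,ip-\Theta\nabla\Omega+O(|p|^2)=\Omega\,ip+O(|p|^2).
\]
Put $F=x\cdot p+p^\top Sp$. Using (\ref{eq:S}), we get
\[
\Big|\frac{d|p|}{dt}\Big|\le C|p|^2,\qquad
\dot F=p^\top\bar Gp+O(|z||p|^2)\ge c|p|^2.
\]
Integration along a departing extremal gives
\[
|p(t)|\le C\int_{-\infty}^t|p|^2\le \frac Cc F(t)=O(|z(t)|\,|p(t)|).
\]
This is impossible, since $p\neq0$ and $z\to0$. We have proved the following.

\begin{proposition}\label{prop:one}
Under (A) with $n=1$, there is no departing extremal. In particular, the cart pendulum of \cite{S24} has no heteroclinic orbit from the hanging to the upright equilibrium.
\end{proposition}

This does not exclude extremals that pass through the hanging state with nonzero costate. It is therefore compatible with both the instability and the many-swing trajectories in \cite{S24}.

\subsection{Nonresonant frequencies}
Suppose that there is no resonance of order at most $N$, where $N\ge3$. Put $\Theta_j=p_j\cdot ix_j$. These functions generate a torus action. By Theorem~\ref{thm:birkhoff}, we may assume
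\[
p\cdot f=\textstyle\sum_j\Omega_j(x)\Theta_j+O(|x|^N|p|),
\]
where each $\Omega_j$ is a polynomial in $|x_1|^2,\dots,|x_n|^2$.

Apply $X=x+Sp$ and write $x$ for $X$. The quadratic part becomes $H_2=\sum\omega_j\Theta_j+\frac12p^\top\bar Gp$. Consider the homogeneous polynomials of a fixed degree at most $N$ that are at least quadratic in $p$ and have torus weight $k\ne0$. On this space, $\{H_2,\cdot\}$ is the nonzero scalar $\pm ik\cdot\omega$ plus a nilpotent operator, so it is invertible. Lie transformations therefore remove all such terms, degree by degree. Their generators are at least quadratic in $p$, so they fix $\{p=0\}$ and the part of $H$ linear in $p$. We arrive at
\[
H=\textstyle\sum_j\Omega_j(x)\Theta_j+K+R.
\]
Here $K=\frac12p^\top\bar Gp+O(|z||p|^2)$ is a torus-invariant polynomial, and $R=O(|z|^{N+1})$ is smooth and vanishes for $p=0$. With $e=|x||\Theta|+|z|^{N-1}|p|$, it follows that
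\begin{align}
|\dot\Theta|&\le C|z|^N|p|,\label{eq:n1}\\
\tfrac{d}{dt}(x\cdot p)&\ge c|p|^2-Ce,\label{eq:n2}\\
\big|\tfrac{d}{dt}|p|\big|&\le C(|p|^2+e).\label{eq:n3}
\end{align}

Suppose that a departing extremal has $|z|=O(|t|^{-\nu})$ with $\nu>2/(N+1)$. Then also $(N-1)\nu>1$. Let $P(t)=\sup_{s\le t}|p(s)|>0$. From (\ref{eq:n1}), $|\Theta(t)|\le CP(t)|t|^{1-N\nu}$, and hence
\[
\int_{-\infty}^te\le CP(t)\int_{-\infty}^t\big(|s|^{1-(N+1)\nu}+|s|^{-(N-1)\nu}\big)ds,
\]
which is $o(P(t))$. Now (\ref{eq:n2}) gives $\int_{-\infty}^t|p|^2=o(P(t))$, and (\ref{eq:n3}) gives $|p(t)|=o(P(t))$. Taking suprema yields $P(t)\le P(t)/2$, a contradiction.

\begin{proposition}\label{prop:nonres}
Assume (A) and no resonance of order at most $N$, where $N\ge3$. Then no departing extremal satisfies $|z(t)|=O(|t|^{-\nu})$ with $\nu>2/(N+1)$. For rationally independent frequencies, this holds for every $\nu>0$.
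\end{proposition}

\subsection{The 1:2 resonance}\label{sec:res}
We now assume:

\smallskip\noindent
{\bf (R)} $\omega_2=2\omega_1$, the only resonances of order at most three are $\pm(2,-1,0,\dots,0)$, and the cubic part $\mathrm{Re}(\beta\bar x_1^2x_2)$ of the normal form of $E$ has $\beta\ne0$.
\smallskip

The free equations are $\dot x_j=2i\,\partial E/\partial\bar x_j$. Taking $\sqrt2|\beta|x_1$ and $2i\beta x_2$ as new coordinates gives
\[
f=Ax+f_2(x)+O(|x|^3),\quad f_2=(\bar x_1x_2,-x_1^2,0,\dots,0).
\]
The quadratic energy of the first two modes is now a multiple of $|x_1|^2+|x_2|^2$, and the cubic energy is a multiple of $\mathrm{Im}(\bar x_1^2x_2)$. With $S$ and $\bar G$ computed in these coordinates,
\begin{align*}
\dot X&=AX+f_2(X)+\bar Gp+O(|X|^3+|X||p|+|p|^2),\\
\dot p&=Ap-Df_2(X)^\top p+O(|X|^2|p|+|p|^2).
\end{align*}
For $t<0$, substitute
\[
X=|t|^{-1}e^{tA}\xi,\qquad p=t^{-2}e^{tA}\eta,\qquad\sigma=-\log|t|.
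\]
Since $f_2$ commutes with $e^{tA}$, we obtain
\begin{equation}
\begin{aligned}
d\xi/d\sigma&=-\xi+f_2(\xi)+\bar G\eta+O(e^\sigma),\\
d\eta/d\sigma&=-2\eta-Df_2(\xi)^\top\eta+O(e^\sigma).
\end{aligned}\label{eq:scaled}
\end{equation}
The error bounds hold in $C^1$ with respect to $(\xi,\eta)$ on bounded sets.

We look for an equilibrium of the limiting system with $\xi_1,\xi_2,\eta_1,\eta_2$ real and all other components zero. The equations are
\begin{align*}
\xi_1&=\xi_1\xi_2+\gamma_1\eta_1,& 2\eta_1&=2\xi_1\eta_2-\xi_2\eta_1,\\
\xi_2&=-\xi_1^2+\gamma_2\eta_2,& 2\eta_2&=-\xi_1\eta_1.
\end{align*}
They have a solution for all $\gamma_1,\gamma_2>0$. Take the positive root of $\xi_1^2(\xi_1^2+3)=4\gamma_1/\gamma_2$, and
\begin{equation}
\xi_2=-2-\xi_1^2,\qquad\eta_1=\frac4{\gamma_2\xi_1},\qquad\eta_2=-\frac2{\gamma_2}.\label{eq:ray}
\end{equation}
By Lemma~\ref{lem:LP}, a solution of (\ref{eq:scaled}) tends to this point as $\sigma\to-\infty$. This gives the following.

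\begin{proposition}\label{prop:res}
Under (A) and (R), there is a departing extremal with $|x(t)|\asymp|t|^{-1}$ and $|p(t)|\asymp t^{-2}$. Thus the bound (\ref{eq:lower}) is attained up to a constant.
\end{proposition}

The proposition applies, for example, to the planar spring pendulum in 1:2 resonance, driven by one force whose fixed direction is neither vertical nor horizontal.

\section{Construction of a connection to the upright equilibrium}
For Problem~\ref{pb:global}, fix $b\in\mathbb R^2\setminus\{0\}$ and consider
\begin{equation}
\ddot q=-\nabla V(q)+bu,\qquad q\in\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2.\label{eq:mech}
\end{equation}
Writing $p=(-\dot v,v)$, the extremals are the solutions of (\ref{eq:mech}) with
\begin{equation}
u=b\cdot v,\qquad\ddot v+V''(q)v=0.\label{eq:adj}
\end{equation}
For any pair $(q,v)$ satisfying (\ref{eq:mech}) with $u=b\cdot v$, we have
\begin{equation}
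H=v\cdot\ddot q-\dot v\cdot\dot q-\tfrac12u^2,\quad
\dot H=-\dot q\cdot(\ddot v+V''v).\label{eq:Hmech}
\end{equation}
The linearization at a critical point is controllable exactly when $b$ is not an eigenvector of $V''$.

Let $V_0$ be smooth, with a unique global minimum point $q_-$ and a unique global maximum point $q_+$. We first arrange that both are nondegenerate with controllable linearization, and that (R) holds at $q_-$. In orthonormal eigencoordinates $(q_1,q_2)$ centered at $q_-$, condition (R) says that $V_0''(q_-)=\mathrm{diag}(\omega_1^2,4\omega_1^2)$ and $\partial_1^2\partial_2V_0(q_-)\ne0$. To arrange this, interpolate by a cutoff in discs of radius $\delta$ between $V_0$ and suitable polynomials with the same extreme values. The change is $O(\delta)$ in $C^1$ and preserves the unique extrema. Hessians that are already suitable can be kept.

Fix $\eps>0$. We construct a connection of cost $O(\eps)$ by a further change that is $O(\eps)$ in $C^1$, with absolute implied constants. Where $\dot q\ne0$, write
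\[
\nn=\dot q^\perp/|\dot q|,\qquad v=\alpha\dot q+y\nn,\qquad\kappa=\nn\cdot\ddot q/|\dot q|^2.
\]
Here $\perp$ is a quarter turn, whose orientation is chosen below.

\subsection{The two ends of the orbit}
Consider the extremal of Proposition~\ref{prop:res}. The cubic normal form is a nonzero multiple of the average of $q_1^2q_2$ over the linear flow, and it vanishes at the real point (\ref{eq:ray}). Hence, with $\tau=\omega_1t+\mathrm{const}$ and $c_1c_2\ne0$,
\begin{align*}
q&=|t|^{-1}\big[(c_1\cos\tau,\ c_2\sin2\tau)+o(1)\big],\\
\dot q&=\omega_1|t|^{-1}\big[(-c_1\sin\tau,\ 2c_2\cos2\tau)+o(1)\big].
\end{align*}
In particular, $|\dot q|\asymp|t|^{-1}$. To leading order, the costate in mode $j$ is $\eta_j/(\xi_j|t|)$ times the differential of $|x_j|^2/2$. Since $\eta_1/\xi_1>\eta_2/\xi_2>0$, this gives
\begin{equation}
v_j=m_j\dot q_j/|t|+o(t^{-2}),\qquad m_1>m_2>0.\label{eq:v}
\end{equation}

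Choose a very negative $t'$ at which $q_1+q_2<0$. Let $t_0$ be the earliest maximizer of $q_1+q_2$ on $(-\infty,t']$. The point $q(t_0)$ has not been visited before, and $\dot q_1=-\dot q_2$ there. By (\ref{eq:v}), $y\ne0$ and $0<\alpha=O(r)$ at $t_0$, where $r=1/|t_0|$. Orient $\perp$ so that $y>0$. The \emph{lower tail} is the part $t\le t_0$ of this extremal.

At $q_+$, put $\Lambda=(-V_0''(q_+))^{1/2}$. The corresponding equilibrium of (\ref{eq:mech})--(\ref{eq:adj}) is hyperbolic. A decaying solution of its linearization with $v(0)=\dot q(0)=0$ vanishes identically. So the local stable manifold $\mathcal W^s$ is a graph over $(\dot q,v)$.

Let $\bar z\in\mathcal W^s$ have $\dot q=\rho b$ and $v=\rho^2b^\perp$, and call its position $\bar q$. Its forward orbit is the \emph{upper tail}. As $\rho\downarrow0$,
\[
(q(t)-q_+)/\rho\to-\Lambda^{-1}e^{-t\Lambda}b
\]
uniformly on $[0,\infty)$, with two derivatives. For small $\rho$, the upper tail therefore never returns to $\bar q$. Since $b$ is not an eigenvector of $\Lambda$, we also have at $\bar z$
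\begin{equation}
\alpha=0,\quad y>0,\quad b^\perp\!\cdot\dot q=0,\quad b^\perp\!\cdot\ddot q\ne0.\label{eq:target}
\end{equation}
Take $r$ and $\rho$ so small that the tails lie in disjoint discs and each costs less than $\eps$.

\subsection{The potential as a control}
Let $V=V_0+W$, where along the path
\begin{equation}
\nabla W=-a(t)\nn,\qquad\nn^\top W''\nn=k(t).\label{eq:jet}
\end{equation}
Equation (\ref{eq:mech}) and the condition $H=0$ become
\begin{equation}
\begin{aligned}
\ddot q&=-\nabla V_0+a\nn+bu,\qquad u=b\cdot(\alpha\dot q+y\nn),\\
\dot\alpha&=2\kappa y-u^2/(2|\dot q|^2).
\end{aligned}\label{eq:aux}
\end{equation}
By (\ref{eq:Hmech}), these imply the tangential component of (\ref{eq:adj}). Using $\dddot q+V''\dot q=b\dot u$, the normal component reads
\begin{multline}
\ddot y+\big(k+\nn^\top V_0''\nn-|\dot q|^2\kappa^2\big)y\\
+2|\dot q|^2\kappa\dot\alpha+\alpha(b\cdot\nn)\dot u=0.\label{eq:normal}
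\end{multline}
The quantities $\kappa,\dot\alpha,\dot u$ are smooth functions of $a$ and of $Y=(q,\dot q,\alpha,y,\dot y)$. Thus any smooth positive function $y(t)$ satisfies (\ref{eq:normal}) for a suitable $k(t)$, and we may regard $(a,y)$ as controls in (\ref{eq:aux}).

A second description will also be needed. Let $\Phi(Y)$ be the value of $\ddot y$ given by (\ref{eq:normal}) when $a=k=0$, and write
\begin{equation}
\ddot y=\Phi(Y)+\ell.\label{eq:ell}
\end{equation}
The system (\ref{eq:aux}), (\ref{eq:ell}) is affine in the controls $(a,\ell)$. For $y>0$, $k$ is a smooth function of $(Y,a,\ell)$ that vanishes when $a=\ell=0$. In that case the system is the extremal flow of $V_0$, with $Y$ as coordinates on $\{H=0,\ \dot q\ne0\}$.

\subsection{Steering across energy levels}
We now join the tails in (\ref{eq:aux}), using piecewise constant controls with $|a|\le\eps$ and $y\ge0$. Let
\[
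\mathcal M=\{(q,\dot q):q\ne\bar q,\ \dot q\ne0\},\qquad E=\tfrac12|\dot q|^2+V_0.
\]
We claim that any two points of $\mathcal M$ can be joined within $\mathcal M$, with $\alpha=0$ at both ends and arbitrarily small cost.

\subsubsection{Motion within a level}
Set $\alpha=y=0$. Then $u=0$ and $E$ is constant. Use $q$ and the heading angle $\psi$ as coordinates on a level. The control field is $|\dot q|^{-1}\partial_\psi$, and its bracket with the drift has position component $\pm\nn$. So these two fields and the drift span the tangent space.

The drift preserves the finite measure $dq\,d\psi$. Orbits that leave $\mathcal M$ meet one of the one-dimensional sets $\{q=\bar q\}$ and $\{\dot q=0,\ \nabla V_0\ne0\}$ in the level, so they form a null set. By Poincar\'e recurrence, recurrent points are dense. Theorem~\ref{thm:rec} now joins any two points of a connected component of the level at zero cost.

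\subsubsection{Change of level}
Fix $x\in\mathcal M$. There is a closed zero-cost trajectory through $x$ containing arcs $I_\pm$ on which $\pm\kappa>0$. Indeed, short arcs that start with $\nn\cdot\nabla V_0=0$ and use $a=\pm\eps$ have this property, and they can be joined as above. On this loop, $L=\oint(b\cdot\dot q)^2dt>0$. The linearized response to $y$ is
\[
\delta\dot\alpha=2\kappa y,\qquad
\delta\dot E=(b\cdot\dot q)^2\delta\alpha+(b\cdot\dot q)(b\cdot\nn)y.
\]

Run the control of the loop $j+1$ times. Let $y$ take constant values $\lambda_1,\dots,\lambda_4$ on $I_\pm$ in the last and first laps, and let it vanish elsewhere. The derivatives of the terminal $(\alpha,E)$ with respect to these values are
\[
(\kappa_\pm,\ d_\pm),\qquad(\kappa_\pm,\ d_\pm+jL\kappa_\pm),
\]
where $\kappa_\pm=2\int_{I_\pm}\kappa\,dt$ and $d_\pm$ is independent of $j$. For large $j$, these four vectors positively span $\mathbb R^2$. Hence $(0,\pm1)$ are combinations of them with strictly positive coefficient vectors $\lambda^\pm$.

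Let $\Psi(x',\lambda)$ be the terminal $(\alpha,E)$ when we start at $x'$ near $x$ with $\alpha=0$. Since $\Psi(x',0)=(0,E(x'))$, the implicit function theorem applies at $h=0$ to
\[
h^{-1}\big[\Psi(x',h\lambda)-(0,E(x'))\big]=(0,\pm1).
\]
It gives a positive solution near $\lambda^\pm$ for all small $h>0$ and all $x'$ near $x$. We can thus change $E$ by $\pm h$ at cost $O(h^2)$, ending near $x$ with $\alpha=0$.

The levels of $E$ are connected in a product neighborhood of $x$. So we can reposition at zero cost and repeat. Any two points sufficiently near $x$ are joined in $O(1/h)$ steps, at total cost $O(h)$. As $\mathcal M$ is connected, the claim follows.

\subsubsection{Attaching the tails}
At the end of the lower tail, apply $a=-\eps$ and $y=r^2$. As long as $|\dot q|\asymp r$ and $|q-q_-|,\alpha=O(r)$, we have $\kappa\le-c\eps/r^2$ for small $r$, and hence $\dot\alpha\le-2c\eps$. The position and speed change at rate $O(r)$. Thus $\alpha$ reaches zero in time $O(r/\eps)$, and the cost of this step tends to zero with $r$.

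Next, use the claim to reach a point slightly before $(\bar q,\rho b)$ on its free orbit, and then coast. We obtain a \emph{reference path} on an interval $[0,T]$, of cost less than $\eps$. It matches both tails in $(q,\dot q,\alpha)$ and visits $\bar q$ only at time $T$.

\subsection{Correction of small terminal errors}
The curve formed by the reference path and the tails passes through $\bar q$ once. Choose a disc $D$ about $\bar q$ whose closure meets this curve in a single arc, on which $b\cdot\dot q>0$. In this subsection, time is measured along the upper tail. By (\ref{eq:target}), there is $t_1>0$ such that $q\in D$, $y>0$ and $b^\perp\!\cdot\dot q\ne0$ on $(0,t_1]$. Put
\[
D'=\{q\in D:0<b\cdot(q-\bar q)<b\cdot(q(t_1)-\bar q)\}.
\]

A variation $U\in C_c^\infty(D')$ of the potential changes $H$ by $-v\cdot\nabla U$, and it moves $z(t_1)$ within $\{H=0\}$. We show that the first-order displacements span the tangent space of this level. Let $(\delta q,\delta v)$ solve the linearized extremal equations and be symplectically orthogonal at $t_1$ to all these displacements. Then
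\begin{equation}
\int_0^{t_1}\big(\delta v\cdot\nabla U+v^\top U''\delta q\big)dt=0\quad\text{for all }U.\label{eq:orth}
\end{equation}

First take $U$ with $U=0$ and $\nabla U=0$ on the arc, and arbitrary second normal derivative. Since $y>0$, we find $\nn\cdot\delta q=0$. So $\delta q=\vartheta\dot q$, with $\vartheta$ smooth on $[0,t_1]$. Integration by parts turns (\ref{eq:orth}) into
\[
\int_0^{t_1}\Big(\delta v-\frac d{dt}(\vartheta v)\Big)\cdot\nabla U\,dt=0.
\]
The value and normal derivative of $U$ along the arc are arbitrary. Therefore $\delta v=\frac d{dt}(\vartheta v)+c_0\dot q$ for a constant $c_0$. Substitution in the linearization of (\ref{eq:mech}) gives
\begin{equation}
\ddot\vartheta\,\dot q+2\dot\vartheta\,\ddot q=(\dot\vartheta u+c_0\,b\cdot\dot q)\,b.\label{eq:theta}
\end{equation}
Its $b^\perp$ component shows that $\dot\vartheta\,(b^\perp\!\cdot\dot q)^2$ is constant. This constant is zero by (\ref{eq:target}). Hence $\dot\vartheta=0$, and (\ref{eq:theta}) gives $c_0=0$.

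The solution is thus a multiple of $\dot z$, whose symplectic complement is the tangent space of $\{H=0\}$. This proves the spanning property, and the implicit function theorem gives the following.

\begin{lemma}\label{lem:corr}
There are $U_1,\dots,U_7\in C_c^\infty(D')$ with the following property. For each $z'\in\{H=0\}$ near $\bar z$, there is $\lambda\in\mathbb R^7$ such that the extremal of $V_0+\sum\lambda_iU_i$ from $z'$ has, at time $t_1$, the same state and costate as the upper tail. Moreover, $\lambda\to0$ as $z'\to\bar z$, and the map from $\lambda$ to the endpoint in $\{H=0\}$ is a local diffeomorphism.
\end{lemma}

\subsection{Crossings and realization by a potential}
The conditions (\ref{eq:jet}) may conflict where the path crosses itself or a tail. We remove the conflict by three successive changes. Each alters $(q,\dot q,\alpha)$ and the cost arbitrarily little.

\subsubsection{Smoothing}
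Approximate $(a,y)$ boundedly in $L^1$ by smooth controls with $|a|\le\eps$ and $y>0$. Near time $0$, let them be those of the unperturbed continuation of the lower tail. At time $T$, give $(y,\dot y)$ its value at $\bar z$.

\subsubsection{General position}
Any path that is $C^\infty$-close to the present one, and equal to it near the start, also carries a nearby solution of (\ref{eq:aux}). To see this, keep $y$ as a function of the path parameter. The tangential equation and the equation for $\alpha$ then determine $|\dot q|$ and $\alpha$, and the normal equation defines $a$.

A short initial piece of the path is embedded and meets the lower tail only at $q(t_0)$, since that point had not been visited before. Perturb the rest so that it misses $q_\pm$ and is transverse to itself, to the lower tail, and to the upper tail from $t_1$ onward. We keep $|a|\le2\eps$. There are now finitely many crossing times $s_1,\dots,s_l$, where both times of a self-crossing are listed. None lies near the final time, which we still call $T$.

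\subsubsection{Switching off the controls}
Define $\ell$ by (\ref{eq:ell}), and cut off $(a,\ell)$ in a short interval before $T$. Choose $\phi\in C_c^\infty(\mathbb R)$ with
\[
\phi=1\text{ on }[-1,1],\qquad|\phi|\le1,\qquad\textstyle\int\phi=0.
\]
For small $h>0$, multiply $(a,\ell)$ by $1-\sum_i\phi((t-s_i)/h)$.

The system is control-affine and $\int\phi=0$. Thus $Y$ changes by $O(h)$ in windows of length $O(h)$, and by $O(h^2)$ outside them. Integrating the velocity shows that $q$ changes by $O(h^2)$ everywhere. By transversality, every crossing time of the new path lies within $O(h^2)$ of some $s_i$. For small $h$, it therefore lies inside $(s_i-h,s_i+h)$, where $a=k=0$. We still have $y>0$, and $|a|\le4\eps$.

The endpoint is as close to $\bar z$ as we wish. Apply Lemma~\ref{lem:corr}, and then follow the upper tail from $t_1$ onward. The correcting arc creates no crossing, because $b\cdot q$ increases along the part of the curve in $D$. No other part of the curve meets the supports of the $U_i$.

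At each time in the support of $(a,k)$, the position differs from $q_\pm$ and is visited only once by the whole curve. Fix a cutoff $\chi\in C_c^\infty(\mathbb R)$ equal to one near zero. For small $\delta$, define
\[
W\big(q(t)+\zeta\nn(t)\big)=\big(-a(t)\zeta+\tfrac12k(t)\zeta^2\big)\chi(\zeta/\delta)
\]
near these positions, and set $W=0$ elsewhere. This function is smooth and satisfies (\ref{eq:jet}). It vanishes near the remaining parts of the curve, and $\|W\|_{C^1}=O(\eps)$ once $\delta$ is small.

The curve is therefore a heteroclinic extremal of
\[
V_\lambda=V_0+W+\textstyle\sum_i\lambda_iU_i
\]
for the value $\lambda=\lambda^0$ given by the lemma. The points $q_\pm$ remain the unique global extrema. Indeed, the added terms are supported in compact sets that avoid $q_\pm$, and they tend uniformly to zero with $\lambda^0$ and $\delta$.

\subsection{Passage to trigonometric polynomials}
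Let $z_\lambda$ be the point at time $T+t_1$ on the departing extremal of $V_\lambda$. Compare it with the point of $\mathcal W^s$ that has the same $(\dot q,v)$. Let $\Delta(\lambda)\in\mathbb R^3$ be their difference in $(q,\dot v\cdot\nn)$. Both points have $H=0$, which determines $\dot v\cdot\dot q$, so they coincide exactly when $\Delta=0$. We have $\Delta(\lambda^0)=0$, and $\Delta$ is a submersion there by Lemma~\ref{lem:corr}. By Brouwer's theorem, every continuous map uniformly close to $\Delta$ also has a zero near $\lambda^0$.

Approximate $V_0+W$ and the $U_i$ in $C^\infty$ by trigonometric polynomials with the same 3-jets at $q_\pm$. The coordinate changes in \S\ref{sec:res} depend only on the 3-jet. So the departing extremal varies continuously with the potential, by Lemma~\ref{lem:LP}. The same is true of $\mathcal W^s$ and of the costs of the tails. The new map $\Delta$ is therefore close to the old one and has a zero. After renaming $\eps$, we reach the main result.

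\begin{theorem}\label{thm:main}
Let $b\ne0$, and let $V_0\in C^\infty(\mathbb T^2)$ have a unique global minimum point $q_-$ and a unique global maximum point $q_+$. For every $\eps>0$, there is a trigonometric polynomial $V$ with $\|V-V_0\|_{C^1}<\eps$ such that:
\begin{enumerate}
\item The points $q_\pm$ are the unique global extrema of $V$. Both are nondegenerate, and the linearization of (\ref{eq:mech}) is controllable at both.
\item There is an extremal with $(q,\dot q,p)\to(q_\pm,0,0)$ as $t\to\pm\infty$ and $\int_{\mathbb R}u^2dt<\eps$.
\item As $t\to-\infty$, it satisfies $|(q-q_-,\dot q)|\asymp|t|^{-1}$ and $|p|\asymp t^{-2}$.
\end{enumerate}
If $V_0$ already has property 1) and frequency ratio 1:2 at $q_-$, then $V$ can be chosen with the same Hessians as $V_0$ at $q_\pm$.
\end{theorem}

\begin{remark}
Take $V_0=(1-\cos q_1)+4(1-\cos q_2)$ and $b=(1,1)^\top$. This describes two pendulums driven by a common torque. The theorem provides an analytic coupling potential whose force is everywhere smaller than $\eps$. It leaves the linearizations at $(0,0)$ and $(\pi,\pi)$ unchanged and produces a heteroclinic swing-up of both pendulums.
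\end{remark}

\begin{remark}
The costate $v$ is a square-integrable solution of (\ref{eq:adj}), although the limiting equation at $-\infty$ is purely oscillatory. This is the effect found by von Neumann and Wigner \cite{vNW} for coefficients that oscillate with amplitude $1/|t|$. Here the controlled motion itself generates these coefficients.
\end{remark}

\section{Conclusions}
The instability found in \cite{S24} cannot be strengthened to a connecting orbit, for the cart pendulum or for any system with one degree of freedom satisfying (A). With two degrees of freedom, a nondegenerate 1:2 resonance lets an extremal leave the hanging equilibrium at the fastest possible rate. For the systems (\ref{eq:mech}), a $C^1$-small change of the potential completes it to a heteroclinic orbit of arbitrarily small cost.

Two questions remain open here. One is whether a $C^2$-small change suffices for the resonant pair of pendulums. The other is whether nonresonant systems with $n\ge2$ can have departing extremals that obey no power bound.

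\appendices
\section{Normal forms and asymptotic solutions}
\begin{theorem}[Birkhoff normal form; see \cite{MO}]\label{thm:birkhoff}
Let $0$ be a nondegenerate minimum of a smooth Hamiltonian $E$. For each $N$, there are local symplectic coordinates in which the quadratic part of $E$ is $\frac12\sum\omega_j|x_j|^2$ and its Taylor polynomial of degree $N$ is invariant under the linear flow.
\end{theorem}

The next lemma is a standard Lyapunov--Perron argument (compare \cite{KF}).

\begin{lemma}\label{lem:LP}
Let $M$ be a constant matrix, and let $Q$ be smooth with
\[
|Q(\sigma,w)|\le C(|w|^2+e^\sigma),\qquad|\partial_wQ|\le C(|w|+e^\sigma)
\]
for $|w|\le1$ and $\sigma\le\sigma_1$. Then $w'=Mw+Q(\sigma,w)$ has a solution that tends to zero as $\sigma\to-\infty$. For fixed $M,C,\sigma_1$, this solution can be chosen to depend continuously on $Q$, in the distance $\sup e^{-\sigma}|Q-\tilde Q|$.
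\end{lemma}

\noindent\emph{Proof.}
Choose $\mu\in(0,1)$ different from the real parts of the eigenvalues of $M$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for real parts below and above $\mu$. Define
\begin{multline*}
(\mathcal Tw)(\sigma)=\int_{-\infty}^\sigma e^{(\sigma-s)M}\Pi_-Q(s,w(s))\,ds\\
-\int_\sigma^{\sigma_0}e^{(\sigma-s)M}\Pi_+Q(s,w(s))\,ds.
\end{multline*}
Use the norm $\sup_{\sigma\le\sigma_0}e^{-\mu\sigma}|w(\sigma)|$. On the unit ball, $\mathcal Tw$ has norm $O(e^{\mu\sigma_0}+e^{(1-\mu)\sigma_0})$, and $\mathcal T$ has Lipschitz constant $O(e^{\mu\sigma_0})$. For sufficiently negative $\sigma_0$, it is a contraction of this ball, uniformly in $Q$. Its fixed point is the required solution and depends continuously on $Q$. \hfill$\square$

\section{Controllability with recurrent drift}
\begin{theorem}[\cite{Bonnard}; \cite{Jurdjevic}, Ch.~4]\label{thm:rec}
Let $F_0,F_1$ be smooth vector fields on a connected manifold whose Lie algebra has full rank everywhere. Suppose that the recurrent points of $F_0$ are dense. Then, for every $\eps>0$, any two points are joined by a trajectory of $F_0+aF_1$ with piecewise constant control $|a|\le\eps$.
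\end{theorem}

Completeness of the fields is not a restriction. It can be achieved by multiplying both by one positive function, which only reparametrizes the trajectories.

\end{document}
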